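# Heavy-Tailed Class Imbalance with Dense, Correlated Inputs: Why Adam Still Outperforms Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunstner et al. (2024) proved that gradient flow reduces the loss of a class of frequency $\pi_k$ at the rate $1/(\pi_kt)$, while continuous-time sign descent converges exponentially on every class. Their inputs are standard basis vectors, so the classes never interact. We prove the separation for dense, strongly correlated inputs, drawn uniformly from $[0,1]^d$. Under a power law, the dimension can be polylogarithmic in the number of classes. Gradient flow keeps the rate $1/(\pi_kt)$ up to absolute constants. Sign descent and Adam fit every class in a number of iterations polylogarithmic in $1/\pi_{\min}$, and then converge at an exponential rate that does not depend on the frequencies. The main tool is a potential that limits how far frequent classes can push up the loss of rare ones. We also show that gradient descent is slow on rare classes for arbitrary bounded features, including learned ones.

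## 1 Introduction

Language data has many rare classes, which together account for much of the loss. Kunstner et al. (2024) argue that this is a major reason why Adam (Kingma and Ba, 2015) trains language models faster than gradient descent (GD). Their theorem concerns a softmax linear model with $c$ classes, where the input of class $k$ is the $k$th basis vector. The loss of class $k$ is then $\Theta(1/(\pi_kt))$ under gradient flow and $\log(1+(c-1)e^{-2t})$ under continuous-time sign descent. (They state the exponent as $ct$, but the trajectory in their proof gives $2t$.)

They point out three weaknesses of this model. Its axis-aligned inputs favor sign descent, its losses never increase, and one large step of GD solves it. Their linear experiments instead draw inputs from $[0,1]^d$, where the loss of rare classes rises before it falls.

Later analyses of the dynamics mostly keep the inputs decoupled. Kunstner and Bach (2025) and Benhaim et al. (2026) study bigram models with one-hot inputs, and Yadav et al. (2025) study a unigram model. Li et al. (2026) obtain per-class rates for GD and Muon with orthogonal embeddings, and Kim et al. (2026) study spectral methods with random embeddings. Tsiolis et al. (2026) analyze sequential learning by SGD when the class means are orthogonal or have small frequency-weighted overlaps.

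The guarantees for sign methods that allow general inputs depend polynomially on the imbalance. For separable logistic regression on $n$ samples, Vaswani et al. (2026) prove a linear rate after $O(n^2)$ iterations, and $n\ge1/\pi_{\min}$. The bounds of Lezane et al. (2026) for sign descent scale with the inverse size of the minority. Neither shows that sign descent keeps an exponential advantage once classes interfere.

### 1.1 Contributions

We address the following question: *do sign-based methods still fit rare classes quickly when every weight affects every input?*

**Sign descent and Adam fit all classes after a polylogarithmic delay.** We prove this for inputs with pairwise cosine close to $3/4$, in a dimension that can be far below $c$ (Theorem 1). The result covers continuous time, discrete time, and Adam with momentum and bias correction. To our knowledge, it is the first such per-class guarantee for these methods on correlated inputs.

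**GD keeps the rate $1/(\pi_kt)$ on the same inputs.** We give upper and lower bounds for every class. We also prove that the loss of rare classes first increases, and that no step-size solves the problem in one step.

**The slowdown of GD does not depend on the features.** Theorem 4 gives a lower bound for the last layer of any model with bounded features, allowing mini-batches and momentum.

## 2 Per-class rates on dense inputs

We keep one input per class, as in the theorem of Kunstner et al. (2024), and take the input distribution from their linear experiments.

**Dense imbalanced setting.** *There are $c\ge2$ classes with positive frequencies $\pi_1,\dots,\pi_c$ summing to one. The samples of class $k$ share an input $x_k\in\mathbb R^d$, and all entries of all inputs are independent and uniform on $[0,1]$. To include a bias, the last entry of every input may be set to $1$.*

The matrix $W\in\mathbb R^{c\times d}$ has rows $w_1,\dots,w_c$ and starts at $0$. With $\sigma$ the softmax, the losses are
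$$\ell_k=-\log\sigma(Wx_k)_k,\qquad L=\sum_k\pi_k\ell_k.$$
Since $\|x_k\|_1$ and $\|x_k\|_2^2$ are both of order $d$, we write the step-size as $h/d$ and assign time $t=nh$ to iteration $n$. The update is $W_{n+1}=W_n-\frac hdV_n$, where
$$V_n=\nabla L(W_n)\ \text{ (GD)},\qquad V_n=\operatorname{sign}\nabla L(W_n)\ \text{ (sign descent)},\qquad V_n=\hat m_n/\sqrt{\hat v_n}\ \text{ (Adam)}.$$
Here $\hat m_n$ and $\hat v_n$ are the bias-corrected moving averages of the gradient and of its entrywise square, with parameters $0\le\beta_1\le\beta_2<1$, and $0/0=0$.

Gradient flow is $\dot W=-\frac1d\nabla L$. Continuous-time sign descent is any absolutely continuous solution of $\dot W\in-\frac1d\operatorname{Sign}\nabla L$, where $\operatorname{Sign}(0)=[-1,1]$. We write $\bar\varepsilon_k(t)$ for the average of the error probability $1-e^{-\ell_k}$ over the iterations before time $t$, or over $[0,t]$ for a flow.

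**Theorem 1.** *Let $\lambda=1+\log(1/\pi_{\min})$ and $\nu\in(0,1)$. There is a constant $C$, depending only on $\beta_2$, such that if $d\ge C\lambda^8\log(c/\nu)$, the following hold in the dense imbalanced setting with probability at least $1-\nu$, for all classes $k$.*

*(a) Continuous-time sign descent, sign descent with $h\le1/200$, and Adam with $h\le1/(C\lambda^4)$ satisfy*
$$\tfrac12e^{-3t}\le\ell_k(t)\le e^{-(t-T)/20}\qquad\text{for all }t\ge T:=8000\lambda^3.$$

*(b) Gradient flow and GD with $h\le1$ satisfy, for all $t>0$,*
$$\ell_k(t)\ge\log\big(1+(c-1)e^{-\pi_kt}\big),$$
$$\frac12\min\left\{1,\frac{\log(1+(c-1)\pi_kt)}{\pi_kt}\right\}\le\bar\varepsilon_k(t)\le\frac{722\log(c(2+t))}{\pi_kt}.$$
*Both lower bounds hold for every $h>0$. For gradient flow, $\pi_kt\,\ell_k(t)$ converges to a limit in $[\frac12,722]$.*

*(c) GD with any positive non-increasing step-sizes, however large, has $\ell_k>\ell_k(0)=\log c$ at all iterations $1\le n\le1/(2c\pi_k)$.*

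*Parts (b) and (c) only require $d\ge C\log(c/\nu)$.*

The two rates of the original theorem therefore survive, with absolute constants:
$$\text{Gradient flow: }\ \ell_k(t)=\Theta\big(1/(\pi_kt)\big),\qquad\text{Sign descent and Adam: }\ \ell_k(t)=e^{-\Theta(t)}.$$

Under Zipf's law, $\pi_k\propto1/k$, we have $\lambda=O(\log c)$, so a dimension of order $\log^9c$ suffices. To bring every class below a fixed loss, sign descent needs $O(\log^3c)$ iterations and Adam needs $O(\log^7c)$. GD needs $\Omega(c\log^2c/h)$. If $\pi_k\propto k^{-a}$ with $a>1$, the bounds for sign descent and Adam keep the same order, and GD needs $\Omega(c^{a-1})$ iterations at every step-size.

## 3 What separates the two algorithms

Write $z_{ij}=\langle x_i,w_j\rangle$ and $p_{ij}=\sigma(Wx_i)_j$. For $i\ne j$, let $f_{ij}=\pi_ip_{ij}$ be the mass of class $i$ that the model assigns to class $j$. The mass that class $j$ loses, the mass it wrongly receives, and the total error are
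$$O_j=\sum_{k\ne j}f_{jk}=\pi_j(1-p_{jj}),\qquad I_j=\sum_{i\ne j}f_{ij},\qquad G=\sum_jO_j.$$
Each row is attracted to its own input and repelled from the others:
$$-\nabla_{w_j}L=O_jx_j-\sum_{i\ne j}f_{ij}x_i.\tag{1}$$
With basis vectors, these terms act on different coordinates. With dense inputs they compete on every coordinate, so the signs depend on the frequencies and on all the other rows.

### 3.1 Sign descent does not let rare classes fall far behind

On separable data, sign descent decreases $L$ at a speed at least proportional to $G$ (see Fan et al., 2025). This gives exponential convergence while $G$ is comparable to $L$. But a class contributes at most $\pi_k$ to $G$, however large its loss. We need to rule out that rare classes accumulate large losses while the frequent ones are being fit.

Let $R\ge\max_i\|x_i\|_1$. If a row moves with velocity $s/R$, where $s\in[-1,1]^d$, its logit on $x_i$ falls behind the fastest possible logit at the rate
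$$\operatorname{lag}_i(s)=\frac{\|x_i\|_1-\langle s,x_i\rangle}{R}\in[0,2].$$

**Assumption 2** (a row lags least on its own input). There are $u_1,\dots,u_c\in[-1,1]^d$ with $\langle u_i-u_j,x_i\rangle\ge R/7$ for all $i\ne j$. Moreover, for every $j$, all $a_i\ge0$, and every $s\in\operatorname{Sign}(x_j-\sum_{i\ne j}a_ix_i)$,
$$\operatorname{lag}_j(s)\le\min_{i\ne j}\operatorname{lag}_i(s)+\delta,\qquad\operatorname{lag}_j(s)\le\frac12\sum_{i\ne j}a_i\operatorname{lag}_i(s)+\delta.\tag{2}$$

The assumption does not involve the frequencies. Basis vectors satisfy it with $R=1$ and $\delta=0$. Appendix B shows that dense inputs satisfy it with $R=d$ and $\delta$ of order $(\log c/d)^{1/4}$.

To treat the algorithms together, call a Lipschitz curve with $W(0)=0$ a *$\delta$-sign path* if, for almost every $t$, there are $W'$ and $S\in\operatorname{Sign}(-\nabla L(W'))$, with rows $s_j$, such that
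$$\|W'-W(t)\|_\infty\le\frac1{200R},\qquad|\langle\dot w_j-s_j/R,\,x_i\rangle|\le\delta\quad\text{for all }i,j.$$
Matrix norms are entrywise throughout.

**Proposition 3.** *Let $\lambda\ge1+\log c$ be arbitrary, and let Assumption 2 hold with $\delta\le1/(8000\lambda^2)$. For any class frequencies, every $\delta$-sign path satisfies $L(t)\le e^{-\lambda}$ for $t\ge T=8000\lambda^3$. If also $\lambda\ge1+\log(1/\pi_{\min})$, then $\ell_k(t)\le e^{-(t-T)/20}$ for all $k$ and $t\ge T$.*

*Proof idea.* The loss of class $i$ is the length of an interval, from a soft minimum of the lags accumulated by all rows on $x_i$ up to the lag of its own row. We measure these intervals with a weight that grows exponentially with the lag.

When class $i$ holds back row $j$, the second inequality in (2) says that class $i$ gains about twice what class $j$ loses. The first inequality says that the gain is weighted almost as heavily as the loss, unless $p_{ij}$ is negligible. The weighted sum thus stays controlled, so losses beyond $O(\lambda^2)$ carry exponentially little mass. This gives $L\lesssim\lambda^2G+e^{-\lambda}$, which is enough. The proof is in Appendix A. ∎

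### 3.2 Gradient descent is slow on any features

The slowdown of GD has a cause that does not involve the input distribution. The softmax pulls any two rows together, and only samples from those two classes push them apart.

Consider a last layer trained from $W_0=W_{-1}=0$ by
$$W_{n+1}=W_n+\beta(W_n-W_{n-1})-\eta_n\nabla L_n(W_n),\qquad0\le\beta<1.$$
Here $L_n$ is the average cross-entropy on a batch of features of Euclidean norm at most $R_2$, and $\hat\pi_{n,k}$ is the fraction of that batch with label $k$. The features may depend on the past in any way. For example, they may come from a transformer trained at the same time.

**Theorem 4.** *Fix $n$ and $E\ge0$. Let $\mathcal S$ be a set of $N$ classes, each with $\frac{R_2^2}{1-\beta}\sum_{m<n}\eta_m\hat\pi_{m,k}\le E$. Suppose $0\le\eta_mR_2^2\le(1-\beta)^2\max\{2,Ne^{-3E}\}$ for $m<n$. Then for all $k\in\mathcal S$ and $\|\phi\|_2\le R_2$,*
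$$-\log\sigma(W_n\phi)_k\ge\log N-3E.$$

For example, take full batches, Zipf's law, $\beta=0$ and $\eta R_2^2\le2$. After $c^\tau$ steps with $0<\tau<1$, the classes of rank above $c^\tau$ have $E=o(1)$ and total mass $1-\tau-o(1)$. Hence $L\ge(1-\tau-o(1))\log c$. The $1-\tau$ law that Kunstner and Bach (2025) derived for one-hot inputs and the square loss is thus a lower bound for cross-entropy on any bounded features.

Yadav et al. (2025) also track pairs of rare logits, in the unigram model. Fang et al. (2021) describe a related collapse of minority rows at the minimizers of a constrained model.

## 4 Discussion and limitations

**Some delay is unavoidable.** Exact independence from the frequencies fails on dense inputs. Let $x_{\min}$ be the smallest input entry. Continuous-time sign descent has $|z_{ij}|\le t$, so $I_k\ge(1-\pi_k)e^{-2t}/c$. By (1), every entry of $w_k$ decreases at full speed while $t<\frac12\log\frac{(1-\pi_k)x_{\min}}{c\pi_k}$, and $\ell_k\ge\log c$ during that time. We do not know whether the delay $\lambda^3$ can be reduced to $\lambda$.

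**Scope of the sign analysis.** We use one input per class, full batches, and Adam without its stabilizing constant. The constants and the power of $\lambda$ in the dimension are not optimized. The theorem describes a scaling and does not give useful numerical predictions at practical sizes.

**Scope of the GD analysis.** At finite times, the upper bound controls the time-averaged error. The corresponding pointwise statement is asymptotic. Under the exact law $\pi_k\propto1/k$, we do not rule out fast convergence with $h$ nearly proportional to $c$. Part (c) does not cover increasing schedules.

## 5 Conclusion

The gap between GD and sign-based methods on rare classes does not require orthogonal or axis-aligned inputs. On dense, correlated inputs, GD pays the inverse of the class frequency, while sign descent and Adam pay at most a power of its logarithm.

## References

- A. Benhaim, F. Bach, F. Kunstner (2026). The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.
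- V. Cabannes, B. Simsek, A. Bietti (2024). Learning associative memories with gradient descent. ICML.
- C. Fan, M. Schmidt, C. Thrampoulidis (2025). Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS.
- C. Fang, H. He, Q. Long, W. J. Su (2021). Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. PNAS.
- Z. Ji, M. Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. ALT.
- J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee (2026). Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
- D. Kingma, J. Ba (2015). Adam: a method for stochastic optimization. ICLR.
- F. Kunstner, F. Bach (2025). Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227.
- F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, A. Bietti (2024). Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449.
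- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes (2026). On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.
- B. Li, K. Wang, H. Zhong, P. Lu, L. Wang (2026). Muon in associative memory learning: training dynamics and scaling laws. arXiv:2602.05725.
- Y. Plan, R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Trans. Inf. Theory.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. JMLR.
- K. C. Tsiolis, D. Wu, C. Thrampoulidis, M. A. Erdogdu (2026). SGD in multiclass logistic regression: sequential learning and scaling laws. arXiv:2609.07868.
- S. Vaswani, Y. Sun, R. Babanezhad (2026). Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648.
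- R. Yadav, S. Xie, T. Wang, Z. Li (2025). Provable benefit of SignGD: a minimal model under heavy-tailed class imbalance. arXiv:2512.00763.
- C. Zhang, D. Zou, Y. Cao (2024). The implicit bias of Adam on separable data. NeurIPS.

# Supplementary Material

## A Convergence of sign paths

We prove Proposition 3 from a standard descent inequality (Lemma 5) and a bound on large losses (Lemma 6), which is the main step. Both lemmas use the hypotheses of the proposition. We repeatedly use that changing all logits by at most $r$ changes every $f_{ij}$ and $O_j$ by a factor in $[e^{-2r},e^{2r}]$.

**Lemma 5** (Descent). *For almost every $t$, $\dot L\le-G/12$.*

*Proof.* Let $U$ have the rows $u_j$ of Assumption 2. Then
$$\|\nabla L\|_1\ge\langle-\nabla L,U\rangle=\sum_{i\ne j}f_{ij}\langle u_i-u_j,x_i\rangle\ge RG/7.$$
The logits of $W'$ and $W$ differ by at most $1/200$, so
$$\|\nabla L(W')-\nabla L(W)\|_1\le2(e^{0.01}-1)RG\le0.022RG.$$
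It follows that $\langle-\nabla L(W),S\rangle\ge\|\nabla L(W)\|_1-0.044RG$. As $\delta\le1/200$,
$$-\dot L=\sum_{i\ne j}f_{ij}(\dot z_{ii}-\dot z_{ij})\ge\left(\tfrac17-0.044-2\delta\right)G\ge G/12.\qquad∎$$

**Lemma 6** (Large losses carry little mass). *For $t\le T$,*
$$\sum_i\pi_i\big(\ell_i(t)-322\lambda^2\big)_+\le\tfrac12e^{-\lambda}.$$

*Proof.* **Accumulated lags.** Define
$$D_{ij}=\frac{t\|x_i\|_1}R-z_{ij},\qquad B_i=-\log\sum_je^{-D_{ij}}.$$
Then $p_{ij}=e^{B_i-D_{ij}}$, $\ell_i=D_{ii}-B_i$ and $\dot B_i=\sum_jp_{ij}\dot D_{ij}$. On a $\delta$-sign path, $|\dot D_{ij}-\operatorname{lag}_i(s_j)|\le\delta$.

By (1), the inequalities (2) apply to $s_j$ with
$$a_i=\frac{f_{ij}(W')}{O_j(W')}\le1.03\,\frac{f_{ij}}{O_j}.\tag{3}$$
The first of them gives $\dot D_{jj}\le\dot D_{ij}+3\delta$. We also have $\dot D_{ij}\ge-\delta$. Since $\delta T\le\lambda$, integrating gives
$$D_{jj}\le D_{ij}+3\lambda,\qquad B_i\ge-\log c-\lambda\ge-2\lambda.\tag{4}$$

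**The potential.** Let $q=1/(40\lambda)$, $M=320\lambda^2$ and $\omega(u)=e^{q\min(u,M)}$. This weight is non-decreasing, is at most $e^{8\lambda}$, and satisfies $\omega(u+v)\le e^{qv}\omega(u)$ for $v\ge0$. Set $\omega_j=\omega(D_{jj})$ and
$$\Psi=\sum_i\pi_i\int_{B_i}^{D_{ii}}\omega(u)\,du.$$
The $i$th integral is at least $\omega_i\int_0^{\ell_i}e^{-qv}dv\ge\omega_i(1-e^{-\ell_i})$. Hence
$$\sum_{i\ne j}\omega(B_i)f_{ij}\le\sum_i\omega_iO_i\le\Psi.\tag{5}$$
Differentiating and collecting terms by row,
$$\dot\Psi=\sum_j\Big[\kappa_j\dot D_{jj}-\sum_{i\ne j}\omega(B_i)f_{ij}\dot D_{ij}\Big],\qquad\kappa_j=\pi_j\big(\omega_j-p_{jj}\,\omega(B_j)\big).$$
Because $p_{jj}^q\omega_j\le\omega(B_j)\le\omega_j$,
$$0\le\kappa_j\le\pi_j\omega_j(1-p_{jj}^{1+q})\le(1+q)\omega_jO_j\le1.1\,\omega_jO_j.$$
The second inequality in (2), together with (3), now gives
$$\kappa_j\dot D_{jj}\le0.6\,\omega_j\sum_{i\ne j}f_{ij}\operatorname{lag}_i(s_j)+2.2\,\delta\,\omega_jO_j.$$
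Using (5) for the terms in $\delta$,
$$\dot\Psi\le4\delta\Psi+\sum_{i\ne j}f_{ij}\operatorname{lag}_i(s_j)\big[0.6\,\omega(D_{jj})-\omega(B_i)\big].\tag{6}$$

**Bounding the sum.** If $D_{jj}-B_i\le20\lambda$, the bracket in (6) is non-positive, since $0.6e^{1/2}<1$. Otherwise (4) gives $p_{ij}=e^{B_i-D_{ij}}\le e^{-17\lambda}$. Lags lie in $[0,2]$, so the sum is at most $1.2\,c\,e^{8\lambda-17\lambda}\le e^{-8\lambda}$.

Initially $\Psi(0)\le\log c\le\lambda-1$. Also $Te^{-8\lambda}\le1$, because $\lambda\ge1+\log2$. Grönwall's inequality gives
$$\Psi(t)\le e^{4\delta T}\big(\Psi(0)+Te^{-8\lambda}\big)\le\lambda e^{4\lambda}.$$

**Conclusion.** By (4), the part of $[B_i,D_{ii}]$ above $M$ has length at least $(\ell_i-M-2\lambda)_+\ge(\ell_i-322\lambda^2)_+$. On that part $\omega=e^{8\lambda}$. The sum in the lemma is therefore at most $e^{-8\lambda}\Psi\le\lambda e^{-4\lambda}\le\frac12e^{-\lambda}$. ∎

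*Proof of Proposition 3.* The inequality $1-e^{-x}\ge x/(1+x)$ implies $\min(\ell,m)\le(1+m)(1-e^{-\ell})$ for $\ell,m\ge0$. With Lemma 6, this gives $L\le323\lambda^2G+\frac12e^{-\lambda}$ on $[0,T]$. By Lemma 5,
$$\dot L\le-\frac{(L-\frac12e^{-\lambda})_+}{4000\lambda^2},\qquad\text{so}\qquad L(T)\le\tfrac12e^{-\lambda}+\lambda e^{-2\lambda}\le e^{-\lambda}.$$
The bound persists because $L$ is non-increasing.

If $e^{-\lambda}\le\pi_{\min}/e$, every $\ell_k$ is at most $1/e$ after time $T$. Then $G\ge L/(1+1/e)$ and $\dot L\le-L/20$. Hence $\ell_k(t)\le L(t)/\pi_{\min}\le e^{-(t-T)/20}$. ∎

## B Sign descent and Adam on dense inputs

Lemma 7 verifies Assumption 2, and Lemma 8 shows that Adam follows a sign path. We take $R=d$ and write $K_{ij}=\langle x_i,x_j\rangle/d$.

**Lemma 7** (Random inputs). *Let $0<\delta\le1/200$ and $d\ge C_0\delta^{-4}\log(c/\nu)$, where $C_0$ is an absolute constant. With probability at least $1-\nu$:*

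1. *$|K_{ij}-\frac14-\frac1{12}\mathbf 1[i=j]|\le\frac1{200}$ for all $i,j$.*
2. *For every $j$ and $a\ge0$, at most $\delta d$ entries of $x_j-\sum_{i\ne j}a_ix_i$ have magnitude at most $\frac\delta{200}(1+\|a\|_1)$.*
3. *Assumption 2 holds.*

The proof uses uniform concentration of sign measurements over an $\ell_1$ ball, as in one-bit compressed sensing (Plan and Vershynin, 2013).

*Proof.* Item 1 holds with probability $1-\nu/2$ by Hoeffding's inequality and a union bound. It gives the margin in Assumption 2, since $u_j=2x_j-\mathbf 1$ satisfies
$$\langle u_i-u_j,x_i\rangle=2d(K_{ii}-K_{ij})\ge d/7.$$

**Uniform concentration.** Let $\xi^l=(x_{1l},\dots,x_{cl})$. These are $d$ independent copies of a uniform vector $\xi\in[0,1]^c$. Put $\rho=\delta/200$. Let $\psi$ equal $1$ below $-\rho$ and $0$ above $\rho$. Let $\varphi$ equal $1$ on $[-\rho,\rho]$ and $0$ outside $[-2\rho,2\rho]$. Interpolate both linearly.

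Consider the $c+1$ classes of functions $\xi_i\psi(\langle b,\xi\rangle)$ and $\varphi(\langle b,\xi\rangle)$, each indexed by $\|b\|_1\le1$. For independent signs $\epsilon_l$ and $1$-Lipschitz maps $\phi_l$ vanishing at $0$, the contraction inequality states (Ledoux and Talagrand, 1991, Theorem 4.12)
$$\mathbb E\sup_y\Big|\sum_l\epsilon_l\phi_l(y_l)\Big|\le2\,\mathbb E\sup_y\Big|\sum_l\epsilon_ly_l\Big|,$$
where $y$ ranges over any bounded set. Symmetrize, subtract the function with $b=0$, and apply this inequality. In each class, the expected largest deviation of an empirical mean from its expectation is at most
$$\frac2{\sqrt d}+\frac4\rho\,\mathbb E\Big\|\frac1d\sum_l\epsilon_l\xi^l\Big\|_\infty\le\frac2{\sqrt d}+\frac4\rho\sqrt{\frac{2\log(2c)}d}.$$
By the bounded differences inequality and a union bound, all deviations are at most $\rho$ with probability $1-\nu/2$, for $C_0$ large enough. A bias entry changes each average here and in item 1 by at most $1/d$, which $C_0$ absorbs.

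**Few entries are near zero.** Fix $j$ and $a$, and set $v=\sum_{i\ne j}a_i\xi_i$. The variable $g=(\xi_j-v)/(1+\|a\|_1)$ has the form $\langle b,\xi\rangle$ with $\|b\|_1=1$. We claim that its density is at most $5$ on $[-0.1,0.1]$.

If $\|a\|_1\le4$, this follows by conditioning on $v$. Otherwise $\mathbb Eg<-0.3$. As a sum of independent uniform variables, $g$ is symmetric and unimodal about its mean. Its density is thus at most $2.5$ at distance $0.2$ or more from the mean, which proves the claim.

Let $g_l$ be the value of $g$ at $\xi^l$. The fraction of indices with $|g_l|\le\rho$ is at most the empirical mean of $\varphi(g)$, which is at most $20\rho+\rho=21\rho$. This gives item 2.

**The lags.** We have $\operatorname{lag}_i(s)=\frac2d\sum_lx_{il}\frac{1-s_l}2$, and $\frac{1-s_l}2=\psi(g_l)$ whenever $|g_l|>\rho$. With $\mu_i=2\,\mathbb E[\xi_i\mathbf 1[\xi_j<v]]$, it follows that
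$$|\operatorname{lag}_i(s)-\mu_i|\le2(21\rho+\rho+10\rho)\le\delta/2\qquad\text{for all }i.$$
Let $\tau=\min(v,1)$. Integrating over $\xi_j$ gives $\mu_j=\mathbb E\tau^2$ and $\mu_i=2\,\mathbb E[\xi_i\tau]$ for $i\ne j$. As $\tau$ is non-decreasing in $\xi_i$, the two have non-negative covariance. Therefore
$$\mu_i\ge\mathbb E\tau\ge\mu_j,\qquad\frac12\sum_{i\ne j}a_i\mu_i=\mathbb E[v\tau]\ge\mu_j.$$
This proves the first inequality in (2), and the second when $\|a\|_1\le2$. When $\|a\|_1>2$, the second follows from the first. ∎

**Lemma 8** (Adam). *Let $Q=1/(1-\beta_2)$. If the conclusions of Lemma 7 hold with parameter $\delta_0$ and $h\le\delta_0^2/(1600Q^2)$, then the linear interpolation of Adam is a $3\sqrt Q\delta_0$-sign path.*

Comparing the moving averages with the current gradient follows Zhang et al. (2024) and Fan et al. (2025).

*Proof.* The weight of the gradient of age $i$ in $\hat m_n$ is at most $\beta_1^i$, and its weight in $\hat v_n$ is at least $\beta_2^i/Q$. Jensen's inequality gives $\|V_n\|_\infty\le\sqrt Q$. One step therefore changes each logit by at most $h\sqrt Q$.

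Fix an entry of row $j$, and let $g_n$ be its gradient at iteration $n$. Let $F=O_j+I_j$ at that iteration, and let $r=2h\sqrt Q$. By (1),
$$|g_{n-i}-g_n|\le(e^{ri}-1)F.$$
Under either set of averaging weights, the age is at least $x$ with probability at most $\beta_2^x\le e^{-x/Q}$. It is thus stochastically dominated by $QX$, with $X$ a standard exponential variable. Since $rQ\le1/6$,
$$\mathbb E(e^{rQX}-1)^2=\frac{2(rQ)^2}{(1-rQ)(1-2rQ)}\le(2rQ)^2.$$
By the Cauchy–Schwarz and Minkowski inequalities, both $|\hat m_n-g_n|$ and $\big|\sqrt{\hat v_n}-|g_n|\big|$ are at most $2rQF$. Using $\hat m_n=\sqrt{\hat v_n}\,V_n$ on this entry,
$$\big||g_n|V_n-g_n\big|\le(\sqrt Q+1)\,2rQF\le8hQ^2F.$$

By item 2 of Lemma 7, all but $\delta_0d$ entries of the row have $|g_n|>\delta_0F/200$. On those, $|V_n-\operatorname{sign}g_n|\le\delta_0$. On the others the difference is at most $2\sqrt Q$. The average difference over the row is thus at most $3\sqrt Q\delta_0$. The inputs have entries in $[0,1]$ and $h\sqrt Q\le1/200$, so the definition holds with $W'=W_n$. ∎

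*Proof of Theorem 1(a).* Let $\delta=1/(8000\lambda^2)$, and apply Lemma 7 with $\delta_0=\delta/(3\sqrt Q)$. Continuous-time sign descent is a $\delta$-sign path with $W'=W(t)$. The linear interpolation of sign descent is one with $W'=W_n$. Lemma 8 covers Adam. Since $\pi_{\min}\le1/c$, Proposition 3 applies and gives the upper bound. Every logit moves at speed at most $1+\delta$, so $\ell_k\ge\log(1+e^{-3t})\ge\frac12e^{-3t}$. ∎

## C Gradient descent on dense inputs

We prove Theorem 1(b) and (c) using only item 1 of Lemma 7, which holds for $d\ge C\log(c/\nu)$. It gives $K_{ij}\in[0.245,0.255]$ for $i\ne j$ and $K_{ii}\in[0.328,0.339]$. The finite-time bounds are uniform in $h\le1$. They pass to gradient flow as $h\to0$, by convergence of Euler's method.

Let $A_j$ and $J_j$ be the sums of $hO_j$ and $hI_j$ over past iterations. Then $A_j=\pi_jt\,\bar\varepsilon_j(t)\le\pi_jt$. By (1), the rows of $W$ sum to zero, and
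$$z_{ij}\le\zeta_j:=0.255A_j-0.245J_j\qquad(i\ne j),\tag{7}$$
$$0.328A_j-0.255J_j\le z_{jj}\le0.339A_j-0.245J_j.\tag{8}$$

**Lemma 9** (Lower bounds). *The lower bounds in Theorem 1(b) hold for every $h>0$, and Theorem 1(c) holds.*

*Proof.* The logits of $x_k$ sum to zero. Jensen's inequality and (8) give
$$e^{\ell_k}-1\ge(c-1)\exp\Big(-\frac c{c-1}z_{kk}\Big)\ge(c-1)e^{-A_k}.\tag{9}$$
With $A_k\le\pi_kt$, this is the pointwise bound.

Let $A=A_k(t)$. Since $A_k$ is non-decreasing, summing the error probabilities implied by (9) gives
$$A\ge\frac{\pi_kt}{1+e^A/(c-1)}.$$
If $e^A\le c-1$, then $A\ge\pi_kt/2$. Otherwise $e^{2A}\ge1+2Ae^A\ge1+(c-1)\pi_kt$. Dividing $A$ by $\pi_kt$ gives the lower bound on $\bar\varepsilon_k$.

For (c), let $h_0/d$ be the first step-size. That step alone gives $J_k\ge h_0(1-\pi_k)/c$, while $A_k\le nh_0\pi_k$. If $1\le n\le1/(2c\pi_k)$, then $\pi_k\le1/4$, and
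$$z_{kk}\le\frac{h_0}c\Big(\frac{0.339}2-0.245\cdot\frac34\Big)<0.$$
By (9), $\ell_k>\log c$. ∎

Cabannes et al. (2024) describe a similar effect of a large first step for two correlated tokens.

**Lemma 10** (Upper bound). *If $h\le1$, then $A_j(t)\le722\,\Gamma$, where $\Gamma=\log(c(2+t))$.*

*Proof.* Fix the horizon $t$, and note that $\Gamma\ge1$. We use two facts. One step adds at most $1$ to $A_j$ or $J_j$. A rate of at most $e^{-\Gamma}$, sustained over the whole horizon, also adds at most $1$.

First, $\sum_je^{z_{ij}}\ge c$, so (7) gives $I_j\le e^{\zeta_j}$. Once $\zeta_j$ is below $-\Gamma$, it decreases at a rate of at most $0.245e^{-\Gamma}$. Hence $\zeta_j\ge-\Gamma-1\ge-2\Gamma$ throughout, and $J_j\le1.1A_j+9\Gamma$. By (8),
$$z_{jj}\ge\zeta_j+0.073A_j-0.01J_j\ge\zeta_j+A_j/20-\Gamma.$$
With $\zeta^*=\max_k\zeta_k$, this implies
$$O_j\le c\,e^{\zeta^*-z_{jj}}\le\exp\big(\zeta^*-\zeta_j-A_j/20+2\Gamma\big).\tag{10}$$

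Next, suppose $\zeta^*\ge30\Gamma$. A row with $\zeta_j<\zeta^*-1$ cannot reach $\zeta^*$ in one step. Every other row has $A_j\ge3\zeta_j\ge87\Gamma$, so $O_j\le e^{-\Gamma}$ by (10). Thus $\zeta^*$ grows at a rate of at most $0.255e^{-\Gamma}$ above $30\Gamma$, and $\zeta^*\le31\Gamma$ throughout.

Finally, (10) becomes $O_j\le\exp(35\Gamma-A_j/20)$. This is at most $e^{-\Gamma}$ once $A_j\ge720\Gamma$, so $A_j\le720\Gamma+2\le722\Gamma$. ∎

**Lemma 11** (The limit). *Under gradient flow, $\pi_kt\,\ell_k(t)$ converges to a limit in $[\frac12,722]$.*

The link between rescaled residuals and max-margin multipliers is due to Soudry et al. (2018); see also Ji and Telgarsky (2021). We give a direct proof of the form we need.

*Proof.* Existence of the limit is unaffected by rescaling time, so we first take $\dot W=-\nabla L$ and $t\ge1$. Constants in $O(\cdot)$ may depend on the data, and $\|\cdot\|$ is the Frobenius norm.

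For $i\ne j$, define $Z_{ij}$ by $\langle Z_{ij},W\rangle=z_{ii}-z_{ij}$, so that $-\nabla L=\sum f_{ij}Z_{ij}$. The data is separable. Let $\hat W$ have minimal norm subject to $\theta_{ij}:=\langle Z_{ij},\hat W\rangle-1\ge0$. Call $\alpha\ge0$ a multiplier if $\hat W=\sum\alpha_{ij}Z_{ij}$ and $\sum\alpha_{ij}\theta_{ij}=0$. One exists by the KKT conditions.

Since $L\le\log c$, we have $\|\hat W\|\|\nabla L\|\ge G\ge L/(1+\log c/\pi_{\min})$. With $\dot L=-\|\nabla L\|^2$, this gives $L=O(1/t)$. The variables $r_{ij}=t\pi_ie^{-\langle Z_{ij},W\rangle}$ are therefore bounded, with $tf_{ij}=r_{ij}+O(1/t)$ and $t\pi_i\ell_i=\sum_jr_{ij}+O(1/t)$.

Let $\Phi=tL+\langle\hat W,W-\hat W\log t\rangle$. Differentiation gives
$$t\dot\Phi=t(L-G)-\|t\nabla L+\hat W\|^2-t\sum f_{ij}\theta_{ij},\tag{11}$$
where $t(L-G)=O(1/t)$. For every multiplier $\alpha$,
$$\Phi=H_\alpha(r)+O(1/t),\qquad H_\alpha(r)=\sum_{i\ne j}\big(r_{ij}-\alpha_{ij}\log(r_{ij}/\pi_i)\big).$$
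On $r\ge0$, the function $H_\alpha$ has the unique minimizer $\alpha$ and is continuous there.

Thus $\Phi$ is bounded below. By (11) it converges, and the last two terms of (11) are integrable against $dt/t$. Along some sequence of times tending to infinity, both terms vanish and $r$ converges. Its limit $\bar\alpha$ is then a multiplier. Taking $\alpha=\bar\alpha$ shows that $\lim\Phi=\min H_{\bar\alpha}$, so $r(t)\to\bar\alpha$.

Returning to the original time scale, $t\pi_k\ell_k$ and $tO_k$ have a common limit. It equals $\lim A_k(t)/\log t$, which lies in $[\frac12,722]$ by Lemmas 9 and 10. ∎

## D Gradient descent on arbitrary features

*Proof of Theorem 4.* We show by induction on the iteration that $\|w_k-w_j\|_2\le3E/R_2$ for all $j,k\in\mathcal S$. This implies $\sigma(W\phi)_k\le e^{3E}/N$ for $k\in\mathcal S$ and $\|\phi\|_2\le R_2$, which is the claim.

Fix $j\ne k$ in $\mathcal S$, and let $u_m=w_k-w_j$ at iteration $m$. For a feature $\phi$ with predicted probabilities $p$, we have $p_k-p_j=\Lambda\langle u_m,\phi\rangle$, where $\Lambda$ is the logarithmic mean of $p_k$ and $p_j$. By the induction hypothesis,
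$$0\le\Lambda\le\frac{p_k+p_j}2\le\min\Big\{\frac12,\frac{e^{3E}}N\Big\}.$$
Averaging over the batch, with $y$ the label, define
$$H_m=\frac{\eta_m}{1-\beta}\operatorname{avg}\big[\Lambda\phi\phi^\top\big],\qquad b_m=\frac{\eta_m}{1-\beta}\operatorname{avg}\big[(\mathbf 1[y=k]-\mathbf 1[y=j])\phi\big].$$
The hypotheses give $0\preceq H_m\preceq(1-\beta)I$ and $\sum_{m<n}\|b_m\|_2\le2E/R_2$.

Let $v_m=\frac\beta{1-\beta}(u_m-u_{m-1})$, $a_m=u_m+v_m$ and $r_m=H_mu_m$. The update becomes
$$a_{m+1}=a_m-r_m+b_m,\qquad v_{m+1}=\beta(v_m-r_m+b_m).$$
Dropping the index and $b_m$, the change in $\|a\|^2+\|v\|^2$ is
$$-2\langle u,r\rangle+(1+\beta^2)\|r\|^2-2(1+\beta^2)\langle v,r\rangle-(1-\beta^2)\|v\|^2.$$
Maximizing over $v$ bounds this by
$$-2\langle u,r\rangle+\frac{2(1+\beta^2)}{1-\beta^2}\|r\|^2\le-2\langle u,r\rangle+\frac2{1-\beta}\|r\|^2\le0,$$
where the last step uses $H_m^2\preceq(1-\beta)H_m$.

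Restoring $b_m$, the norm of the pair $(a_m,v_m)$ grows by at most $\sqrt2\|b_m\|_2$ per step. Hence $\|a_{m+1}\|_2\le2\sqrt2E/R_2\le3E/R_2$. Since $u_{m+1}=\beta u_m+(1-\beta)a_{m+1}$, the same bound holds for $u_{m+1}$, which completes the induction. ∎
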